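\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Finite Littlestone Dimension Implies\\ Finite Information Throughout Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
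\maketitle

\begin{abstract}
A class of finite Littlestone dimension has a learner whose output carries finite information about the training set. We ask the same of every intermediate state of a learner that reads its data in batches, and show that the answer depends on the batch size. For every such class of VC-dimension $v$ on a countable domain, one pass with batches of $v+1$ examples suffices at every accuracy, and the information in each state can be made arbitrarily small. This batch size is optimal in the worst case up to one example. Conversely, an analytic family of hypersurfaces with $p$ free parameters cannot be learned with bounded information from batches of fewer than $p$ examples, even with randomization, unlimited memory and repeated access to the data. For affine subspaces of dimension $d$, the information complexity drops from infinity to zero exactly at batch size $d+1$.
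\end{abstract}

\section{Introduction}

Information theory gives a simple way to say that a learning algorithm $\A$ does not memorize its training set $S$: the mutual information $I(S;\A(S))$ is bounded. Pradeep, Nachum and Gastpar~\cite{PNG} proved that such a bound is achievable for every class of finite Littlestone dimension. Together with a lower bound of Livni and Moran~\cite{LM}, this makes learning with finite information equivalent to online learning.

That theorem concerns only the last state of the algorithm. Training usually proceeds in steps, each of which reads a small batch of examples and updates a memory. Any of the resulting states $M_0,M_1,\dots,M_T$ may be saved, transmitted or inspected. We therefore study
\begin{align}\label{eq:quantity}
\max_{t\le T} I(S;M_t).
\end{align}
Neither side of the equivalence above controls this quantity. The optimal online algorithm stores the examples on which it erred. The algorithm of~\cite{PNG} stores many candidate hypotheses and then votes, and only the winner is shown to have finite entropy. One can hide all of this inside a single step, but then the batch is the whole training set, which grows with the required accuracy. How many examples must a learner see \emph{together} if it is never to memorize?

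Lines in the plane show what is at stake. A learner that sees two examples at a time can wait for a batch with two distinct positive points. It then stores the line through them, which depends on the target and not on the sample. A learner that sees one example at a time seems forced to store a positive point until the next one arrives, and a point can carry infinitely many bits.

Our first result, Theorem~\ref{thm:upper}, shows that a bounded batch is always enough. If a class on a countable domain has finite Littlestone dimension and VC-dimension $v$, then a deterministic learner with batches of $v+1$ examples has bounded entropy over its \emph{entire run}. A randomized version makes~\eqref{eq:quantity} as small as we like. Thus the Littlestone dimension decides whether finite information is possible, while the VC-dimension, which can be arbitrarily smaller, bounds the batch size. If the information guarantee may fail with small probability, batches of $v$ examples suffice.

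Our second result, Theorem~\ref{thm:lower}, shows that the obstacle for lines is real and general. For an analytic family of hypersurfaces, the batch must be at least as large as the number of free parameters. The learner may be randomized, may store real numbers exactly, and may revisit examples in any order. Theorem~\ref{thm:finite} gives a counterpart over finite fields. It shows that $v$ is exactly the worst-case batch size for the relaxed guarantee, and that $v+1$ is optimal up to one example for mutual information. For affine subspaces, the main example of~\cite{PNG}, and for algebraic hypersurfaces of any degree, we find the batch size exactly.

The upper bound replaces the vote among independent runs in~\cite{PNG} by a vote inside one batch. Each subset obtained by deleting one example proposes an update, and the learner acts only if all the proposals agree. Such an update has bounded entropy. The main work is to design proposals that both make progress and agree with non-negligible probability. The lower bound shows that a state with little information about the sample, \emph{given} the target, also has little information about the target, as long as the batches are too small.

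Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} defines the model. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:Hdl} treats affine subspaces and algebraic hypersurfaces.

\section{Related Work}\label{sec:rel}

Mutual information bounds the generalization error~\cite{XR,BMNSY}. The finiteness theorem of~\cite{PNG} builds on the globally stable learner of~\cite{BLM}. Later work related it to other notions of stability and showed how to amplify such notions~\cite{Stable,Zoo}. The sample size for private learning of Littlestone classes has fallen to polynomial~\cite{GGKM,Lyu} and then to nearly linear~\cite{MY} in the dimension. These PAC guarantees concern the output of the learner and not its working memory.

The closest precedent for our lower bounds is due to Feldman and Ghazi~\cite{FG}. They use hyperplanes over finite fields to separate statistical queries on $k$ examples from queries on $k+1$ examples. A statistical query returns a number of limited precision. Our learners may store any amount of information about the distribution, so bounds for such queries do not apply to them.

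Memory lower bounds for learning~\cite{Raz,BBS} limit the size of the state, and information costs of streaming algorithms are a tool for proving such bounds~\cite{BGW,BBS}. Pan-privacy~\cite{Pan} asks that each state be differentially private. The second part of Theorem~\ref{thm:finite} uses a hybrid argument like the one of Cheu and Ullman~\cite{CU} for that model. Privacy holds on all inputs, whereas we may use the information bound only under realizable distributions.

Two classical ideas enter the proofs. The first is that the mutual information of two variables often cannot be extracted as a common part~\cite{GK,Wit}, a point on a random line being the standard example~\cite{Muchnik}. The second comes from stability theory, where one builds ladders greedily and uses Ramsey's theorem to find indiscernible sequences~\cite{Shelah}.

\section{Preliminaries}\label{sec:pre}

\subsection{Information Complexity of Learning in Batches}

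\subsubsection*{PAC Learning}
Let $\Z=\X\times\{0,1\}$ be the set of examples. A hypothesis $h:\X\to\{0,1\}$ \emph{fits} $(x,y)$ if $h(x)=y$. Its error $L_D(h)$ is the probability that it does not fit an example drawn from $D$. Given a class $\HH$, we call $D$ \emph{realizable} if $L_D(h^*)=0$ for some $h^*\in\HH$, the \emph{target}. Suprema and infima over $D$ range over realizable distributions, and $S\sim D^n$. Information and entropy are measured in bits.

\begin{definition}
A \emph{$b$-batch learner} has a sample size $n$, a number of steps $T$, and a standard Borel space of memory states. The state $M_0$ is independent of $S$. In step $t$ the learner selects a tuple $J=J_t(M_{t-1})$ of $b$ distinct indices and draws
\begin{align}
M_t\sim Q_t(\,\cdot\mid M_{t-1},S_J),
\end{align}
where $Q_t$ is a Markov kernel. It outputs a hypothesis $h_{M_T}$. All maps, including $(m,x)\mapsto h_m(x)$, are Borel.

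The learner is \emph{one-pass} if $S$ consists of disjoint batches $S_1,\dots,S_T$ that are read in order. It is \emph{$(\epsilon,\delta)$-accurate} if $\Pr(L_D(h_{M_T})<\epsilon)\ge1-\delta$ for every realizable $D$.
\end{definition}

The model includes protocols among parties who hold $b$ examples each, with the transcript as the memory. A learner can always ignore part of its batch, so increasing $b$ only helps.

\subsubsection*{Information Complexity}
We define
\begin{align}
IC_b(\HH)=\sup_{\epsilon,\delta}\ \inf_{\A}\ \sup_D\ \max_t\ I(S;M_t),
\end{align}
where $\A$ ranges over the $(\epsilon,\delta)$-accurate $b$-batch learners. The batch size is fixed before $\epsilon$ and $\delta$.

We also use a weaker guarantee, a form of approximate max-information~\cite{MaxInfo}. For finite measures $P,P'$ let $\Delta(P\|P')=\sup_C\,(P(C)-P'(C))$. For $K\ge1$ put
\begin{align}
\Delta_K(X;Y)&=\EE\,\Delta(P_{Y|X}\,\|\,KP_Y),\\
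\leak(\A)&=\inf_{K}\ \sum_{t=1}^T\ \sup_D\ \Delta_K(S;M_t).
\end{align}
A small leak means that the states carry a bounded amount of information except on an event of small probability.

We need two standard properties of $\Delta$. It does not increase when one Markov kernel is applied to both measures. It is also the increasing limit of the sums $\sum_C(P(C)-P'(C))_+$ over the cells $C$ of finer and finer finite partitions that generate the Borel sets. By monotone convergence, to bound an expectation of $\Delta$ it suffices to bound the expectation of this sum for every finite partition.

\begin{lemma}\label{lem:leak}
For $K>e$ we have $\Delta_K(X;Y)\le I(X;Y)/\log_2(K/e)$. In particular, $\leak(\A)=0$ whenever $\sup_D\max_tI(S;M_t)<\infty$.
\end{lemma}
\begin{proof}
We may assume that $I(X;Y)<\infty$. Let $g$ be the density of $P_{XY}$ with respect to $P_X\times P_Y$, and integrate the pointwise inequality $(g-K)_+\ln(K/e)\le g\ln g-g+1$.
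\end{proof}

\subsection{Online Learning and the Littlestone Dimension}

The Littlestone dimension $\Ldim(V)$ of a class $V$ is the largest depth of a complete binary tree, with nodes labeled by points and outgoing edges by $0$ and $1$, such that the examples along each root-to-leaf path are fitted by a member of $V$. We set $\Ldim(\emptyset)=-1$. The VC-dimension is the largest number of points on which $V$ realizes all labelings. It is at most $\Ldim(V)$.

For an example $z$, let $V_z$ consist of the members of $V$ that fit $z$. For a tuple $s$ of examples, let $V_s=\bigcap_{z\in s}V_z$. The standard optimal algorithm~\cite{Lit} predicts with the hypothesis $f_V$ that assigns to $x$ a label $y$ maximizing $\Ldim(V_{(x,y)})$. Let $\Z_V$ be the set of examples that $f_V$ does not fit. For nonempty $V$ of finite dimension,
\begin{align}\label{eq:soa}
\Ldim(V_z)<\Ldim(V)\quad\text{for all }z\in\Z_V,
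\end{align}
since otherwise both labels of the point would retain the full dimension, giving a deeper tree.

A \emph{ladder} of length $k$ consists of hypotheses $g_1,\dots,g_k\in\HH$ and examples $w_1,\dots,w_k$ such that $g_i$ fits $w_j$ if and only if $i\le j$.

\begin{lemma}\label{lem:ladder}
If $\Ldim(\HH)=d$, every ladder has length less than $2^{d+1}$.
\end{lemma}
\begin{proof}
The point of $w_j$ separates $\{g_i:i\le j\}$ from $\{g_i:i>j\}$. Binary search on $i$ gives a tree of depth $\lfloor\log_2k\rfloor$.
\end{proof}

\begin{example}[Affine subspaces and hypersurfaces]\label{ex:one}
For a field $\FF$ and $1\le d<\ell$, let $\HH_{d,\ell}(\FF)$ consist of the indicators of affine subspaces of $\FF^\ell$ of dimension at most $d$. Its VC and Littlestone dimensions both equal $d+1$. Let $\PP_{r,\ell}$ consist of the indicators of zero sets in $\RR^\ell$ of nonzero polynomials of degree at most $r$.
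\end{example}

\section{The Batch Size Needed for Finite Information Complexity}\label{sec:main}

Let $\X$ be countable, and let $\HH$ have Littlestone dimension $d<\infty$ and VC-dimension $v\ge1$. Our learner imitates the standard optimal algorithm. In place of the examples on which it erred, it stores substitutes computed as follows.

Fix well-orderings of $\HH$ and $\Z$. Given a nonempty $V\subseteq\HH$ and a tuple $s\in\Z_V^v$, perform the following for $j=1,2,\dots$
\begin{enumerate}
\item If $V_s\subseteq\bigcup_{i<j}V_{w_i}$, stop.
\item Let $g_j$ be the first member of $V_s\setminus\bigcup_{i<j}V_{w_i}$.
\item Let $w_j$ be the first example in $\Z_V$ that all of $g_1,\dots,g_j$ fit.
\end{enumerate}
The example $w_j$ exists because any entry of $s$ qualifies. The procedure builds a ladder, so it stops with $0\le k<2^{d+1}$ examples. We set $\Lambda_V(s)=(w_1,\dots,w_k)$, and $\Lambda_V(s)=\bot$ for $s\notin\Z_V^v$. When $\Lambda_V(s)\ne\bot$,
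\begin{align}\label{eq:cover}
V_s\subseteq V_{w_1}\cup\dots\cup V_{w_k}.
\end{align}

Algorithm~\ref{alg:one} keeps a stack of subclasses of $\HH$, each stored as the finite list of examples that defines it. Its memory space is therefore countable. We will see that the stack is never empty on realizable data. On other data, an empty stack makes the algorithm halt with an arbitrary fixed output.

\begin{algorithm}
\caption{Learning by unanimous batches}\label{alg:one}
\begin{algorithmic}
\Require patience $R$, number of steps $T$
\State stack $\gets(\HH)$, \ $c\gets0$
\For{$t=1,\dots,T$}
 \State Read a fresh batch $(z_0,\dots,z_v)$
 \If{$c<R$}
  \State $V\gets$ top of the stack
  \State $\Lambda_i\gets\Lambda_V((z_j)_{j\ne i})$ for $i=0,\dots,v$
  \If{$\Lambda_0=\dots=\Lambda_v=(w_1,\dots,w_k)\neq\bot$}
   \State Replace $V$ by $V_{w_1},\dots,V_{w_k}$; \ $c\gets0$
  \Else
   \State $c\gets c+1$
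  \EndIf
 \EndIf
\EndFor
\State Output $f_V$ for the top class $V$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\X$ be countable, and let $\HH$ have Littlestone dimension $d<\infty$ and VC-dimension $v\ge1$. For all $\epsilon,\delta,\beta\in(0,1)$, there are $(\epsilon,\delta)$-accurate one-pass learners of the following kinds.
\begin{enumerate}
\item A deterministic $(v+1)$-batch learner that satisfies
\begin{align}
H(M_0,\dots,M_T)\le c_d\log_2(T+1)
\end{align}
for every realizable $D$. Here $T\le c_d\,\epsilon^{-(v+1)}\log_2(2/\delta)$, and $c_d$ depends only on $d$.
\item A randomized $(v+1)$-batch learner with $I(S;M_t)\le\beta$ for every $t$ and every realizable $D$. Hence $IC_{v+1}(\HH)=0$.
\item A randomized $v$-batch learner with leak at most $\beta$.
\end{enumerate}
\end{theorem}

This is proved in Section~\ref{sec:upper}. The constant $c_d$ comes from Ramsey's theorem and is very large. The theorem concerns the batch size, and we have not tried to optimize the sample size.

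For the lower bound we need to say what a free parameter is.

\begin{definition}\label{def:free}
Let $\ell,p\ge2$. A class $\HH$ on $\RR^\ell$ \emph{has $p$ free parameters} if there are bounded connected open sets $\Omega\subset\RR^{\ell-1}$ and $\Theta\subset\RR^p$ and a real-analytic $\chi:\Omega\times\Theta\to\RR$ such that:
\begin{enumerate}
\item for each $\theta\in\Theta$ there is $h\in\HH$ for which $h^{-1}(1)$ is a Borel set of Lebesgue measure zero containing the graph $\{(u,\chi(u,\theta)):u\in\Omega\}$;
\item for some $\theta^0\in\Theta$, the vectors $\nabla_\theta\chi(u,\theta^0)$, $u\in\Omega$, span $\RR^p$.
\end{enumerate}
\end{definition}

The second condition says that every direction in parameter space moves the hypersurface.

\begin{theorem}\label{thm:lower}
If $\HH$ has $p$ free parameters and $b<p$, then every $b$-batch learner $\A$ satisfies
\begin{align}\label{eq:lower}
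\inf_D\ \Pr\big(L_D(h_{M_T})\le\tfrac14\big)\le\leak(\A).
\end{align}
In particular, $IC_b(\HH)=\infty$.
\end{theorem}

The proof is in Section~\ref{sec:lower}. The next theorem, proved in Section~\ref{sec:finite}, shows that the obstacle does not depend on continuous distributions. We write $\overline{\FF}_2$ for the algebraic closure of $\FF_2$, which is countable.

\begin{theorem}\label{thm:finite}
Let $d\ge1$.
\begin{enumerate}
\item Every $b$-batch learner for $\HH_{d,d+1}(\overline{\FF}_2)$ with $b\le d$ satisfies~\eqref{eq:lower}.
\item Suppose a one-pass $d$-batch learner for $\HH_{d,d+1}(\FF_q)$ is $(\frac14,\frac12)$-accurate and has $1\le T\le q^{1/4}/8$. Then, for some realizable $D$,
\begin{align}
\sum_{t=1}^TI(S_t;M_t)\ge\frac{\log_2q}{12}.
\end{align}
\end{enumerate}
\end{theorem}

The class in the first part has $v=d+1$. So, for every $v\ge2$, the batch size in the third part of Theorem~\ref{thm:upper} cannot be lowered, and the batch size in the first two parts can be lowered by at most one.

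\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first show that an update has small entropy if it can be recovered, up to a short list, after deleting any one example.

\begin{lemma}\label{lem:entropy}
Let $b\ge2$, let $z_1,\dots,z_b$ be independent, and let $Y$ be a Borel function of them. Suppose that for each $i$ there is a list $\mathcal L_i$ of at most $\lambda$ values, each a Borel function of $(z_j)_{j\ne i}$, with $Y\in\mathcal L_i\cup\{\bot\}$ almost surely. Then $Y$ is discrete and
\begin{align}
\sum_{y\ne\bot}\Pr(Y=y)^{1-1/b}\le\lambda.
\end{align}
\end{lemma}
\begin{proof}
The Loomis--Whitney inequality for product measures~\cite{LW,Finner} states that $\Pr(\bigcap_iE_i)^{b-1}\le\prod_i\Pr(E_i)$ if each event $E_i$ is determined by $(z_j)_{j\ne i}$. Let $C$ be a Borel set of values other than $\bot$, and let $E_i$ be the event that $\mathcal L_i$ meets $C$. With the AM--GM inequality we get
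\begin{align}
\Pr(Y\in C)^{1-1/b}\le\frac1b\sum_{i=1}^b\Pr(\mathcal L_i\cap C\ne\emptyset).
\end{align}
Summed over disjoint sets $C$, the right side is at most $\lambda$. Singletons give the stated bound. If the law of $Y$ had a non-atomic part of mass $c>0$, splitting it into $k$ equal pieces would give $k(c/k)^{1-1/b}\le\lambda$ for all $k$, which is false.
\end{proof}

An \emph{update rule} consists of an initial state, a hypothesis $f_m$ for each state $m$, and a map $Y(m,s)$ on states and batches, all Borel. The value $Y(m,s)$ is either the next state or the symbol $\bot$, which means that no update is made.

\begin{lemma}\label{lem:rule}
Consider an update rule with batch size $b\ge2$. Suppose that for every realizable $D$ with target $h^*$, the following hold for batches fitted by $h^*$ and for the states $m$ reachable with such batches.
\begin{enumerate}
\item[(a)] Every run has fewer than $U$ updates.
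\item[(b)] If $L_D(f_m)\ge\epsilon$, then $\Pr(Y(m,s)\ne\bot)\ge\eta$.
\item[(c)] $Y(m,\cdot)$ satisfies the assumption of Lemma~\ref{lem:entropy}, with lists of length $\lambda\ge1$ that may depend on $m$ and $h^*$.
\end{enumerate}
Let $R=\lceil\eta^{-1}\ln(U/\delta)\rceil$ and $T=UR$. Then there is a deterministic $(\epsilon,\delta)$-accurate one-pass $b$-batch learner with $T$ steps and
\begin{align}\label{eq:traj}
H(M_0,\dots,M_T)\le bU\log_2(\lambda(T+1)).
\end{align}
For every $\beta>0$ there is also a randomized $(\epsilon,\delta)$-accurate one-pass $b$-batch learner with $\sup_D\max_tI(S;M_t)\le\beta$.
\end{lemma}

\begin{proof}
Run the rule together with a counter, and freeze the memory after $R$ consecutive steps without an update. Output $f_m$ for the final state $m$.

\textit{Accuracy.} By (a), the run visits at most $U$ states, and it is frozen by time $T$. On reaching a state of error at least $\epsilon$, it freezes there with probability at most $(1-\eta)^R\le\delta/U$. A union bound gives the claim.

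\textit{Entropy.} A run is determined by the times of its updates and by the new states. By Lemma~\ref{lem:entropy}, its law $P$ is discrete. Fix a set of $k<U$ update times. Bound the probability of each step without an update by one, and apply Lemma~\ref{lem:entropy} to the updates from last to first. This shows that the runs $\omega$ with these update times contribute at most $\lambda^k$ to $\sum_\omega P(\omega)^{1-1/b}$. There are at most $(T+1)^U$ sets of times, so
\begin{align}\label{eq:renyi}
\sum_\omega P(\omega)^{1-1/b}\le A:=(\lambda(T+1))^U.
\end{align}
Jensen's inequality gives $H(P)=b\,\EE\log_2P(\omega)^{-1/b}\le b\log_2A$, which is~\eqref{eq:traj}.

\textit{Small information.} Take $N_0$ blocks of $T$ batches. At the start of block $j$, a learner that is still waiting becomes active with probability $1/(N_0-j+1)$. It runs the deterministic learner on that block and afterwards keeps only its final memory. Thus it uses one uniformly random block, and does not record which. Its status (waiting, active or done) is independent of $S$.

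Let $Y_1,\dots,Y_k$ be the memories of the deterministic learner at some fixed time, when it is run on $k$ different blocks. Their common law $\pi$ also satisfies~\eqref{eq:renyi}, because $x\mapsto x^{1-1/b}$ is subadditive. Let $\hat\pi$ be their empirical law and let $\iota$ be uniform on $\{1,\dots,k\}$. Then
\begin{align}
I(S;Y_\iota)&=\EE\log_2\frac{\hat\pi(Y_1)}{\pi(Y_1)}
\le\EE\log_2\Big(1+\frac1{k\pi(Y_1)}\Big)\nonumber\\
&\le\frac{bA}{\ln2}\,k^{-1/b}.\label{eq:dilute}
\end{align}
The first inequality is Jensen's inequality given $Y_1$, and the second uses $\ln(1+x)\le bx^{1/b}$.

During block $j$, the learner is active with probability $1/N_0$, and then~\eqref{eq:dilute} applies with $k=1$. It is done with probability $(j-1)/N_0$, and then~\eqref{eq:dilute} applies with $k=j-1$. A waiting learner holds no information. Hence $I(S;M_t)\le3bAN_0^{-1/b}$, which is at most $\beta$ for large $N_0$.
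\end{proof}

It remains to show that batches are unanimous often enough. This is where the VC-dimension enters.

\begin{lemma}\label{lem:ramsey}
There is an integer $N$, depending only on $d$, with the following property. Let $V\subseteq\HH$ be nonempty, and let $z_1,\dots,z_N\in\Z_V$ all be fitted by some $h^*\in\HH$. Then there is a set $W$ of at least $2v+1$ indices such that $\Lambda_V(z_J)$ is the same for all $J\subseteq W$ of size $v$.
\end{lemma}

The lemma does not assume that $h^*\in V$.

\begin{proof}
For a set $J$ of $v$ indices and $1\le j<2^{d+1}$, let $g_j(J)$ be the $j$th hypothesis in the ladder built from $z_J$. If that ladder is shorter than $j$, put $g_j(J)=h^*$. In both cases $g_j(J)\in\HH$ fits $z_J$.

Color each set $I=\{i_0<\dots<i_v\}$ by the table of bits
\begin{align}
c_{j,k}=\mathbf 1\big[g_j(I\setminus\{i_k\})\text{ fits }z_{i_k}\big],
\end{align}
where $1\le j<2^{d+1}$ and $0\le k\le v$. Let $m=2^{d+1}+2v$, and recall that $v\le d$. By Ramsey's theorem~\cite{Ramsey}, if $N$ is large enough in terms of $d$, there is a set $W$ of $m$ indices whose $(v+1)$-subsets all have the same table. Rename its elements $1,\dots,m$, keeping their order. For $J\subseteq W$ and $i\in W\setminus J$, the hypothesis $g_j(J)$ fits $z_i$ exactly when $c_{j,k}=1$, where $k$ is the number of elements of $J$ below $i$. We show that all the bits equal one. Fix $j$.

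\textit{The bit $c_{j,k}$ does not depend on $k$.} Suppose that $c_{j,k-1}\ne c_{j,k}$. For $k\le a\le m-v+k$, let $J_a$ consist of $a$, the first $k-1$ elements of $W$ and the last $v-k$ elements of $W$. Let $a$ and $i$ both vary over this range. If $c_{j,k}=1$, then $g_j(J_a)$ fits $z_i$ exactly when $a\le i$. Otherwise it does so exactly when $a\ge i$. Either way we obtain a ladder of length $m-v+1>2^{d+1}$, contrary to Lemma~\ref{lem:ladder}.

\textit{The common value is not zero.} Otherwise, among the indices in $W$, each $g_j(J)$ fits exactly those in $J$. Since $m\ge2v+1$, every proper subset of $\{1,\dots,v+1\}$ is the intersection of this set with some $J$. The hypothesis $h^*$ fits all of $z_1,\dots,z_{v+1}$. So $\HH$ realizes all labelings of $v+1$ points, a contradiction.

We conclude that for any $J,J'\subseteq W$ of size $v$, every hypothesis in the ladder built from $z_J$ lies in $V_{z_{J'}}$. Suppose that the two ladders agree before stage $j$, and let $C=\bigcup_{i<j}V_{w_i}$. If the ladder of $z_J$ continues, then the first member of $V_{z_J}\setminus C$ belongs to $V_{z_{J'}}\setminus C$. So the other ladder continues too, with a hypothesis that comes no later in the well-ordering. By symmetry the two hypotheses are equal, and hence so are the two choices of $w_j$. By induction the ladders coincide.
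\end{proof}

\noindent\textit{Parts 1 and 2 of Theorem~\ref{thm:upper}.} We apply Lemma~\ref{lem:rule} to the update rule of Algorithm~\ref{alg:one}, whose states are the stacks.

Some class on the stack always contains $h^*$. Indeed, if the replaced class $V$ contains $h^*$, then $h^*\in V_s$ for each part $s$ of the batch, and~\eqref{eq:cover} applies.

Each new class $V_{w_j}$ contains $g_j$, so it is nonempty. By~\eqref{eq:soa} and Lemma~\ref{lem:ladder}, every update decreases the positive integer $\sum_V2^{(d+1)\Ldim(V)}$, where the sum is over the stack. Thus (a) holds with $U=2^{d(d+1)}$.

For (b), suppose that $D(\Z_V)=L_D(f_V)\ge\epsilon$. Draw $N$ examples from $D$ conditioned on $\Z_V$. By Lemma~\ref{lem:ramsey}, some $v+1$ of them form a unanimous batch. By symmetry and a union bound, the first $v+1$ do so with probability at least $N^{-(v+1)}$. So (b) holds with $\eta=(\epsilon/N)^{v+1}$.

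Finally, when an update occurs, any $v$ examples of the batch determine the new stack. So (c) holds with $\lambda=1$. Both parts now follow from Lemma~\ref{lem:rule}.

\smallskip
\noindent\textit{Part 3.} Read batches of size $v$ in pairs $(s,s')$, and fix an integer $B\ge2$. On reading $s$, draw a fresh uniformly random function $\rho$ from the countable set of finite sequences of examples to $\{1,\dots,B\}$. Store $\rho$ and the value $\rho(\Lambda_V(s))$, or the value $0$ if $\Lambda_V(s)=\bot$. On reading $s'$, update the stack with $\Lambda_V(s')$ if it is not $\bot$ and its image under $\rho$ equals the stored value. Then erase $\rho$ and the value.

As before, some class on the stack contains $h^*$, and there are fewer than $U$ updates. The set $W$ of Lemma~\ref{lem:ramsey} contains two disjoint $v$-subsets. So if $L_D(f_V)\ge\epsilon$, then $\Lambda_V(s)=\Lambda_V(s')\ne\bot$ with probability at least $\eta=(\epsilon/N)^{2v}$. The accuracy argument of Lemma~\ref{lem:rule} therefore applies with $UR$ pairs, a number that does not depend on $B$.

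Call an update \emph{rare} if its value of $\Lambda_V$ has probability less than $1/B$ under $D^v$. A rare update requires either that both batches give the same rare value, or that two different values collide under $\rho$. Given the past, each event has probability at most $1/B$. So with probability at least $1-2UR/B$, no update is rare. At most $B^U$ stacks can be reached without rare updates.

Write $M_t=(\rho,Y)$, where $\rho$ is independent of $S$, and is trivial at even times. Except with probability $2UR/B$, the discrete part $Y$ lies in a set of at most $G=B^U(R+1)(B+1)$ values that depends only on $D$. Hence
\begin{align}
\Delta_K(S;M_t)&=\EE\sum_y\big(P(y\mid S,\rho)-KP(y\mid\rho)\big)_+\nonumber\\
&\le\Pr\Big(P(Y\mid\rho)<\frac1K\Big)\le\frac{2UR}B+\frac GK.
\end{align}
Choosing first $B$ and then $K$ large makes the sum over the $2UR$ steps at most $\beta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

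An \emph{ensemble} is a random parameter $\theta$ together with a Markov kernel $\theta\mapsto D_\theta$ whose values are realizable distributions. We write $s$ for a batch drawn from $D_\theta^b$. The next lemma applies to any class.

\begin{lemma}\label{lem:criterion}
Suppose a sequence of ensembles satisfies the following.
\begin{enumerate}
\item[(i)] For every $\gamma>0$ there is $\tau>0$ such that all but finitely many of the ensembles have a set $\Theta_0$ with $\Pr(\theta\notin\Theta_0)\le\gamma$ and
\begin{align}\label{eq:expand}
\Pr(\theta\in E,s\in F)\le\gamma\sqrt{\Pr(\theta\in E)\Pr(s\in F)}
\end{align}
for all $F$ and all $E\subseteq\Theta_0$ with $\Pr(\theta\in E)\le\tau$.
\item[(ii)] The supremum of $\Pr(L_{D_\theta}(h)\le\frac14)$ over all Borel hypotheses $h$ tends to zero along the sequence.
\end{enumerate}
Then every $b$-batch learner satisfies~\eqref{eq:lower}.
\end{lemma}

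\begin{proof}
Draw $\theta$, draw $S\sim D_\theta^n$, and run the learner. Let $P_t^S$, $P_t^\theta$ and $P_t$ be the law of $M_t$ given $S$, given $\theta$, and unconditionally. Fix $K$, put $\delta_t=\sup_D\Delta_K(S;M_t)$, and define
\begin{align}
\alpha_t=\inf_{L\ge1}\ \limsup\ \EE\,\Delta(P_t^S\,\|\,LP_t),
\end{align}
where the limit is taken along the ensembles. Clearly $\alpha_0=0$. We claim that
\begin{align}\label{eq:step}
\alpha_t\le\alpha_{t-1}+\delta_t.
\end{align}

\textit{Two upper bounds on $P_t^S$.} Fix $L$ and $\gamma$, and take $\tau$ and $\Theta_0$ from (i). Define measures of total mass $K$ and $L$ by
\begin{align}
A_\theta=KP_t^\theta,\qquad B_s=L\int Q_t(\,\cdot\mid m,s)\,P_{t-1}(dm).
\end{align}
The first depends only on $\theta$, and the second only on a batch. Since every $D_\theta$ is realizable,
\begin{align}\label{eq:first}
\EE\,\Delta(P_t^S\,\|\,A_\theta)\le\delta_t.
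\end{align}
For fixed $S$, the kernel $m\mapsto Q_t(\,\cdot\mid m,S_{J_t(m)})$ maps $P_{t-1}^S$ to $P_t^S$. It maps $LP_{t-1}$ to a measure that is at most $\sum_JB_{S_J}$, where $J$ ranges over the at most $n^b$ tuples of distinct indices. Hence
\begin{align}\label{eq:second}
\Delta\Big(P_t^S\,\Big\|\,\sum_JB_{S_J}\Big)\le\Delta(P_{t-1}^S\,\|\,LP_{t-1}).
\end{align}

\textit{Their common part.} Let $a=a(\theta)$ and $g=g(s)$ be nonnegative and integrable. For $x>\EE a/\tau$, Markov's inequality gives $\Pr(a>x)\le\tau$. By~\eqref{eq:expand} and the Cauchy--Schwarz inequality,
\begin{align}
&\EE\big[\mathbf 1_{\Theta_0}(\theta)\,(\min\{a,g\}-\EE a/\tau)_+\big]\nonumber\\
&\qquad=\int_{\EE a/\tau}^\infty\Pr(\theta\in\Theta_0,\,a>x,\,g>x)\,dx\nonumber\\
&\qquad\le\gamma\int_0^\infty\sqrt{\Pr(a>x)\Pr(g>x)}\,dx\nonumber\\
&\qquad\le\gamma\sqrt{\EE a\,\EE g}.\label{eq:common}
\end{align}

\textit{Combining the bounds.} Let $C$ be a cell of a finite partition of the memory space. Put $a=A_\theta(C)$, $g_J=B_{S_J}(C)$ and $L'=n^bK/\tau$. Since $\EE a=KP_t(C)$ and $\min\{a,\sum_Jg_J\}\le\sum_J\min\{a,g_J\}$,
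\begin{align}
&\big(P_t^S(C)-L'P_t(C)\big)_+\nonumber\\
&\quad\le\big(P_t^S(C)-a\big)_++\Big(P_t^S(C)-\sum_Jg_J\Big)_+\nonumber\\
&\qquad+\sum_J\big(\min\{a,g_J\}-\EE a/\tau\big)_+.
\end{align}
Sum over the cells and take expectations on the event $\theta\in\Theta_0$. Outside this event the left side sums to at most one. For each fixed $J$, the pair $(\theta,S_J)$ is distributed as $(\theta,s)$, so~\eqref{eq:common} applies. Moreover, $\sum_C\sqrt{\EE a\,\EE g_J}\le\sqrt{KL}$. With~\eqref{eq:first} and~\eqref{eq:second} we obtain
\begin{align}
\EE\,\Delta(P_t^S\|L'P_t)\le{}&\EE\,\Delta(P_{t-1}^S\|LP_{t-1})+\delta_t\nonumber\\
&+\gamma\big(1+n^b\sqrt{KL}\big).
\end{align}
The number $L'$ does not depend on the ensemble. Take the limit superior, bound the left side from below by $\alpha_t$, let $\gamma\to0$, and then take the infimum over $L$. This proves~\eqref{eq:step}.

\textit{The last state.} Let $G_\theta=\{m:L_{D_\theta}(h_m)\le\frac14\}$. For every $L$,
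\begin{align}
\Pr(M_T\in G_\theta)\le\EE\,\Delta(P_T^S\|LP_T)+L\,\EE\,P_T(G_\theta).
\end{align}
The last term tends to zero by (ii) and Fubini's theorem. So the left side of~\eqref{eq:lower} is at most $\alpha_T\le\sum_t\delta_t$. Taking the infimum over $K$ completes the proof.
\end{proof}

Now let $\HH$ have $p$ free parameters. It suffices to treat $b=p-1$. Let $\theta$ have the uniform law $\mu$ on $\Theta$. Let $u_1,u_2,\dots$ be uniform on $\Omega$, independent of each other and of $\theta$, and put $x_i=(u_i,\chi(u_i,\theta))$. Write $\bu=(u_1,\dots,u_b)$ and $\bx=(x_1,\dots,x_b)$. Finally, let $\theta'$ be drawn from the conditional law of $\theta$ given $\bx$, independently of $\theta$ given $\bx$.

\begin{lemma}\label{lem:density}
The pairs $(x_1,x_2)$ and $(\theta,\theta')$ have Lebesgue densities on $\RR^{2\ell}$ and $\RR^{2p}$.
\end{lemma}

\begin{proof}
We use two standard facts. A nonzero analytic function on a connected open set vanishes only on a null set. A smooth map that is a submersion almost surely carries a law with a density to a law with a density.

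Write $a(u,\theta)=\nabla_\theta\chi(u,\theta)$. Since $p\ge2$, Definition~\ref{def:free} shows that $a(u_1,\theta)$ and $a(u_2,\theta)$ are linearly independent for some arguments, and hence almost surely. So $(u_1,u_2,\theta)\mapsto(x_1,x_2)$ is almost surely a submersion. This proves the first claim.

\textit{The two hypersurfaces cross transversally.} There are a coordinate derivative $\partial$ in $u$ and a point of $\Omega$ at which $a(\cdot,\theta^0)$ and $\partial a(\cdot,\theta^0)$ are linearly independent. Otherwise $a(\cdot,\theta^0)$ would have constant direction on a ball where it is nonzero. By analyticity it would then stay on one line throughout $\Omega$, and could not span $\RR^p$.

These two vectors can be completed to a basis by $p-2$ further values of $a(\cdot,\theta^0)$. By analyticity and symmetry, for every $i\le b$,
\begin{align}\label{eq:det}
\det\big(a(u_1,\theta),\dots,a(u_b,\theta),\partial a(u_i,\theta)\big)\ne0
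\end{align}
almost surely. Up to sign, this is the Jacobian of the map $(\bu,\theta)\mapsto(\bx,\partial\chi(u_i,\theta))$. So the image has a density, and the slope $\partial\chi(u_i,\theta)$ has a non-atomic law given $\bx$. Two conditionally independent copies of it therefore differ:
\begin{align}\label{eq:transversal}
\partial\chi(u_i,\theta)\ne\partial\chi(u_i,\theta')\quad\text{for all }i\le b,
\end{align}
almost surely.

\textit{The law of $(\theta,\theta')$.} Let $O$ be the open set of pairs $(\bu,\theta)$ for which $a(u_1,\theta),\dots,a(u_b,\theta)$ are linearly independent. It has probability one by~\eqref{eq:det}. On $O$ the map $(\bu,\theta)\mapsto\bx$ is a submersion with one-dimensional fibers. So $O$ is covered by countably many charts with coordinates $(\bx,\zeta)$, where $\zeta\in\RR$.

Almost surely, $(\bu,\theta,\theta')$ lies on the manifold $\mathcal N$ defined by $(\bu,\theta),(\bu,\theta')\in O$ and
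\begin{align}\label{eq:manifold}
\chi(u_i,\theta)=\chi(u_i,\theta'),\qquad i=1,\dots,b.
\end{align}
Each pair of charts of $O$ gives coordinates $(\bx,\zeta,\zeta')$ on $\mathcal N$. Let $\psi_1,\psi_2$ be the densities of $(\bu,\theta)$ in the two charts, and let $\psi_0$ be the density of $\bx$. By conditional independence, the triple has the density $\psi_1(\bx,\zeta)\psi_2(\bx,\zeta')/\psi_0(\bx)$ in these coordinates.

The tangent space of $\mathcal N$ is obtained by differentiating~\eqref{eq:manifold}. Of the variations $\dot u_1,\dots,\dot u_b$, the $i$th equation involves only $\dot u_i$, and by~\eqref{eq:transversal} its coefficient is almost surely nonzero. So the equations can be solved for any prescribed $(\dot\theta,\dot\theta')$. The projection from $\mathcal N$ to $(\theta,\theta')$ is therefore almost surely a submersion, and the second claim follows.
\end{proof}

\noindent We now prove Theorem~\ref{thm:lower}. For $\sigma>0$, define $D_\theta$ as follows. Draw $x=(u,\chi(u,\theta))$ with $u$ uniform on $\Omega$. With probability $\frac12$ return $(x,1)$. Otherwise return $(x+\sigma\xi,0)$, where $\xi$ is a standard Gaussian vector. The first condition of Definition~\ref{def:free} makes $D_\theta$ realizable. We check the assumptions of Lemma~\ref{lem:criterion} along a sequence $\sigma\to0$.

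\textit{Assumption (i).} Let $\psi$ be the density of $(\theta,\theta')$ with respect to $\mu\times\mu$. It does not depend on $\sigma$. Given $\gamma$, put
\begin{align}
\Theta_0=\Big\{\theta:\int(\psi(\theta,\theta')-\Gamma)_+\,\mu(d\theta')\le\frac{\gamma^2}2\Big\}.
\end{align}
By dominated convergence, $\mu(\Theta_0)\ge1-\gamma$ for large $\Gamma$. Let $\tau=\gamma^2/(2\Gamma)$. If $E\subseteq\Theta_0$ and $\mu(E)\le\tau$, then
\begin{align}
\EE\big[\Pr(\theta\in E\mid\bx)^2\big]=\Pr(\theta,\theta'\in E)\le\gamma^2\mu(E).
\end{align}
The batch $s$ is obtained from $\bx$ using independent noise, so
\begin{align}
\Pr(\theta\in E,s\in F)=\EE\big[\Pr(\theta\in E\mid\bx)\Pr(s\in F\mid\bx)\big].
\end{align}
The Cauchy--Schwarz inequality now gives~\eqref{eq:expand}.

\textit{Assumption (ii).} Fix $h$ and let $g(x)=h(x)-\EE\,h(x+\sigma\xi)$, so that $|g|\le1$. Then $1-2L_{D_\theta}(h)=\EE[g(x_1)\mid\theta]$, and
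\begin{align}
&\EE\big(1-2L_{D_\theta}(h)\big)^2=\EE[g(x_1)g(x_2)]\nonumber\\
&\qquad=\EE[h(x_1)g(x_2)]-\EE[h(x_1+\sigma\xi)g(x_2)].
\end{align}
This is at most the $L^1$ distance between the densities of $(x_1,x_2)$ and $(x_1+\sigma\xi,x_2)$. That distance does not depend on $h$, and it tends to zero with $\sigma$ because translation is continuous in $L^1$. Markov's inequality gives (ii).

This proves~\eqref{eq:lower}. By Lemma~\ref{lem:leak}, no $(\frac14,\frac12)$-accurate $b$-batch learner has bounded information, so $IC_b(\HH)=\infty$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:finite}

Let $b=d$, and let $\theta$ be uniform on $\FF_q^{d+1}$. To sample from $D_\theta$, draw $u$ uniformly from $\FF_q^d$ and put $x=(u,\langle\theta,(1,u)\rangle)$. With probability $\frac12$ return $(x,1)$. Otherwise add a uniform nonzero element to the last coordinate of $x$, and return the result with label $0$. This distribution is realized by a hyperplane. We first show that every real function $g$ of a batch satisfies
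\begin{align}\label{eq:maxcor}
\Var\big(\EE[g(s)\mid\theta]\big)\le\Var(g(s))/q.
\end{align}

Let $\bx$ be the $d$ points before any is perturbed, and expand a function $f(\theta)$ in the additive characters of $\FF_q^{d+1}$. For fixed $u_1,\dots,u_d$, conditioning on $\bx$ keeps exactly the frequencies in the span of the vectors $(1,u_i)$. A nonzero frequency $(\omega_0,\omega')$ lies in this span only if some nonzero $c\in\FF_q^d$ satisfies $\sum_ic_i=\omega_0$ and $\sum_ic_iu_i=\omega'$. At most $q^{d-1}$ vectors $c$ satisfy the first equation, and each satisfies the second with probability $q^{-d}$. By Parseval's identity, $\Var(\EE[f\mid\bx])\le\Var(f)/q$. The batch $s$ is obtained from $\bx$ using independent noise, so the same bound holds for $\EE[f\mid s]$. Taking adjoints gives~\eqref{eq:maxcor}.

Averaged over $\theta$, the point of an example is uniform and independent of its label. So for every $h$, the error $L_{D_\theta}(h)$ has mean $\frac12$, and by~\eqref{eq:maxcor} its variance is at most $1/(4q)$. Chebyshev's inequality gives
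\begin{align}\label{eq:cheb}
\Pr\big(L_{D_\theta}(h)\le\tfrac14\big)\le4/q.
\end{align}

\textit{Part 1.} Let $q\to\infty$ through the powers of two. These ensembles are realizable by $\HH_{d,d+1}(\overline{\FF}_2)$. If $\Pr(\theta\in E)\le\tau$, then~\eqref{eq:maxcor} and the Cauchy--Schwarz inequality give~\eqref{eq:expand} with $\sqrt\tau+q^{-1/2}$ in place of $\gamma$. Together with~\eqref{eq:cheb}, this verifies the assumptions of Lemma~\ref{lem:criterion}.

\textit{Part 2.} Note that $q\ge8^4$, and set $K=\sqrt q$. Let $\pi_t$ be the law of $M_t$ when every batch is generated from a fresh copy of $\theta$. Let $P_t^\theta$ and $P_t^{\theta,s}$ be the true law of $M_t$ given $\theta$, and given both $\theta$ and $S_t=s$. Put
\begin{align}
\alpha_t&=\EE\,\Delta(P_t^\theta\,\|\,\pi_t),\\
B_s&=\int Q_t(\,\cdot\mid m,s)\,\pi_{t-1}(dm).
\end{align}
Then $\alpha_0=0$ and $\EE B_s=\pi_t$. Given $\theta$, the batch $S_t$ is independent of $M_{t-1}$. Hence $\EE\,\Delta(P_t^{\theta,s}\|B_s)\le\alpha_{t-1}$. By Lemma~\ref{lem:leak},
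\begin{align}
\EE\,\Delta(P_t^{\theta,s}\,\|\,KP_t^\theta)\le\frac{I(S_t;M_t\mid\theta)}{\log_2(K/e)}.
\end{align}

For a cell $C$ of a finite partition, let $a=KP_t^\theta(C)$ and $g=B_s(C)$. Then
\begin{align}
P_t^{\theta,s}(C)\le{}&\min\{a,g\}+\big(P_t^{\theta,s}(C)-a\big)_+\nonumber\\
&+\big(P_t^{\theta,s}(C)-g\big)_+.\label{eq:cell}
\end{align}
Also, since $\pi_t(C)=\EE g$,
\begin{align}
&\EE[\min\{a,g\}\mid\theta]-\pi_t(C)\nonumber\\
&\quad\le\int_0^\infty\mathbf 1[a>x]\,\big|\Pr(g>x\mid\theta)-\Pr(g>x)\big|\,dx.
\end{align}
By~\eqref{eq:maxcor} and two applications of the Cauchy--Schwarz inequality, the right side has expectation at most $\sqrt{\EE a\,\EE g/q}$. These bounds sum over the cells to at most $\sqrt{K/q}=q^{-1/4}$. Now average~\eqref{eq:cell} over $s$ given $\theta$, subtract $\pi_t(C)$, and sum the expected positive parts over the cells. This gives
\begin{align}
\alpha_t\le\alpha_{t-1}+\frac{I(S_t;M_t\mid\theta)}{\log_2(\sqrt q/e)}+q^{-1/4}.
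\end{align}

Accuracy and~\eqref{eq:cheb} imply $\frac12\le\alpha_T+4/q$. Since both $4/q$ and $Tq^{-1/4}$ are at most $\frac18$,
\begin{align}
\sum_{t=1}^TI(S_t;M_t\mid\theta)\ge\frac14\log_2\frac{\sqrt q}e\ge\frac{\log_2q}{12}.
\end{align}
Some value of $\theta$ attains at least this average.\hfill$\square$

\section{The Exact Batch Size for $\HH_{d,\ell}$ and $\PP_{r,\ell}$}\label{sec:Hdl}

For the classes of Example~\ref{ex:one}, linear algebra can replace the ladders. This saves one example per batch, avoids Ramsey's theorem, and gives a Borel learner on real domains.

\begin{prop}\label{prop:linear}
Let $\FF$ be $\RR$ or a finite or countable field, let $\varphi:\X\to\FF^k$ be Borel, and let $v\ge2$. Suppose that every $h\in\HH$ has the form $h(x)=\mathbf 1[\varphi(x)\in W]$ for a linear subspace $W$ of dimension at most $v$. Then $IC_v(\HH)=0$. Moreover, there is a deterministic $(\epsilon,\delta)$-accurate one-pass $v$-batch learner with $T=(v+1)\lceil\epsilon^{-v}\ln((v+1)/\delta)\rceil$ and
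\begin{align}
H(M_0,\dots,M_T)\le v(v+1)\big(v+\log_2(T+1)\big).
\end{align}
\end{prop}

\begin{proof}
We define an update rule. The state is a subspace $W$, initially $\{0\}$, with the hypothesis $\mathbf 1[\varphi(x)\in W]$. There is no update unless all $v$ examples of the batch are positive and their images $a_1,\dots,a_v$ under $\varphi$ lie outside $W$. In that event there are two cases.
\begin{enumerate}
\item If $a_1,\dots,a_v$ are linearly independent modulo $W$, the new state is $W+\spn(a_1,\dots,a_v)$.
\item Otherwise, let $J$ be the first inclusion-minimal set of indices whose vectors are dependent modulo $W$. The new state is $W+\spn(a_j:j\in J)$.
\end{enumerate}

Fix a subspace $W^*$ of dimension at most $v$ that defines the target. We always have $W\subseteq W^*$, and each update increases $\dim W$. So (a) of Lemma~\ref{lem:rule} holds with $U=v+1$. The errors of the current hypothesis are exactly the positive examples outside $W$, so (b) holds with $\eta=\epsilon^v$.

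In the first case the new state has dimension at least $v$, so it equals $W^*$. In the second case, minimality of $J$ shows that the new state equals $W+\spn(a_j:j\in J\setminus\{i\})$ for every $i$. Thus, for each $i$, the new state is either $W^*$ or the span of $W$ and a subset of $(a_j)_{j\ne i}$. So (c) holds with $\lambda=2^v$, and Lemma~\ref{lem:rule} gives both claims.
\end{proof}

These bounds do not depend on the field. So the $\log_2q$ bits in Theorem~\ref{thm:finite} become a constant, for fixed $d$, once the batch has one more example. Over the reals we obtain a complete answer.

\begin{corollary}
For $1\le d<\ell$,
\begin{align}
IC_b(\HH_{d,\ell}(\RR))=\begin{cases}\infty&\text{if }b\le d,\\0&\text{if }b\ge d+1.\end{cases}
\end{align}
For $\ell\ge2$, $r\ge1$ and $p=\binom{\ell+r}r-1$, we have $IC_b(\PP_{r,\ell})=\infty$ if $b<p$, and $IC_b(\PP_{r,\ell})=0$ if $b\ge p$.
\end{corollary}

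\begin{proof}
For the upper bounds we use Proposition~\ref{prop:linear}. For affine subspaces, take $\varphi(x)=(1,x)$ and $v=d+1$. For hypersurfaces, let $\varphi$ list the monomials of degree at most $r$, and take $v=p$.

For the lower bounds we show that $\PP_{r,\ell}$ has $p$ free parameters. Write a point as $(u,y)\in\RR^{\ell-1}\times\RR$, and let $u^{(1)}$ be the first coordinate of $u$. Let $\psi_1,\dots,\psi_p$ be the monomials of degree at most $r$ other than $y$, and put $F_\theta=y-\sum_k\theta_k\psi_k$. Choose $\theta^0$ so that $F_{\theta^0}=y-(u^{(1)})^r$. The analytic implicit function theorem solves $F_\theta=0$ as $y=\chi(u,\theta)$ for $u$ and $\theta$ in small balls around $0$ and $\theta^0$. Each $F_\theta$ is nonzero, so its zero set has measure zero. Also,
\begin{align}
\nabla_\theta\chi(u,\theta^0)=\big(\psi_k(u,(u^{(1)})^r)\big)_{k\le p}.
\end{align}
If these vectors did not span $\RR^p$, a nonzero combination of the $\psi_k$ would vanish identically after substituting $y=(u^{(1)})^r$. It would then be divisible by $F_{\theta^0}$, and by degree it would be a scalar multiple of $F_{\theta^0}$. This is impossible, because it lacks the monomial $y$. So Theorem~\ref{thm:lower} applies.

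For $r=1$ in $\RR^{d+1}$, this family consists of hyperplanes and has $d+1$ free parameters. Embedding $\RR^{d+1}$ in $\RR^\ell$ gives the lower bound for $\HH_{d,\ell}(\RR)$.
\end{proof}

The assumption $\ell\ge2$ matters. The class $\PP_{r,1}$ has VC-dimension $r$, but each target has at most $r$ positive points. A learner that reads one example at a time and stores the set of positive points seen so far has entropy at most $r$ in every state. The least admissible batch size is therefore a new parameter of a class, and we do not know a combinatorial formula for it in general. We also leave open whether batches of $v$ examples always suffice for mutual information, as they do for the relaxed guarantee.

\end{document}
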